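# Least Efficiency of Nonparametric Tests for Time and Interaction Effects in Clustered Pre-Post Factorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, the Wilcoxon test has Pitman efficiency at least 0.864 relative to the $t$ test. We determine what becomes of this guarantee for the rank tests of time and interaction effects proposed by Harrar and Cui (2021). We consider complete balanced designs, a random intercept with an arbitrary distribution, and local shifts away from identical cell distributions. Let $\rho_S$ be the rank intraclass correlation. For independent normal errors, the least efficiency relative to the mixed model test is exactly $(3/\pi)(1-\rho_S)^{1/3}$, at every value of $\rho_S$. No fixed choice of smooth increasing scores raises it above $(1-\rho_S)^{1/3}$. In terms of the ordinary intraclass correlation $\rho$, the least efficiency is asymptotic to $2.867\ldots(1-\rho)^{1/4}$ as $\rho\to1$. These results extend, with explicit constants and with the test based on means as benchmark, to a class of correlated normal errors. For independent errors with finite variance and an arbitrary square-integrable density, the cube-root law persists, with a constant between 0.363 and 0.864.

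**keywords**: Clustered data, Hodges–Lehmann bound, Linear mixed effects model, Nonparametric relative effect, Pitman efficiency

## 1 Introduction

Pre-post trials with clustered observations can be analyzed with a linear mixed effects model or with ranks. For independent observations, the use of ranks is supported by a classical guarantee. Hodges and Lehmann (1956) proved that every density $f$ with standard deviation $\sigma_f$ satisfies

$$\sigma_f\int f^2\ \ge\ c_0:=\frac{3}{5\sqrt5},\tag{1}$$

with equality for the parabolic density $\frac34(1-x^2)_+$. Consequently the Wilcoxon test never has Pitman efficiency below $12c_0^2=108/125$ relative to the $t$ test.

Rank methods for relative effects have since been extended to factorial designs (Brunner et al., 2017) and to partially complete clustered data (Cui et al., 2020). Harrar and Cui (2021) combined the two settings, compared their tests with a mixed model on a data set, and suggested that better weights could improve the method. Related procedures are given by Rubarth et al. (2022). Efficiency formulas for tests based on pooled ranks are classical in block and repeated measures designs (Hora and Iman, 1988; Kepner and Robinson, 1988; Kepner and Wackerly, 1996). Nevalainen et al. (2010) computed efficiencies for clustered normal and $t$ data. Guarantees valid for all block effects are known for tests that first remove those effects, by ranking within blocks (van Elteren and Noether, 1959) or by alignment (Hodges and Lehmann, 1962; Sen, 1968).

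These guarantees do not cover relative effects, which are estimated from pooled ranks. The distribution of the cluster effect then enters both the signal and the noise, even for a comparison made within clusters. We know of no published worst-case efficiency bound for this situation. In this paper we find the exact worst case in the random intercept model with normal errors, and its exact order for arbitrary independent errors. We also show that the usual modifications offer little. With complete balanced data and independent normal errors, reweighting cannot improve the worst case, and other fixed scores can improve it by a factor of at most $\pi/3$.

Section 2 explains by an example how efficiency is lost. The model and tests are specified in Section 3, and the efficiency bounds are derived in Section 4. Section 5 treats other scores, other weights and incomplete clusters. Numerical values are given in Section 6 and concluding remarks in Section 7. Three technical proofs are deferred to the Appendix.

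## 2 Motivating Example

The wood smoke trial analyzed by Harrar and Cui (2021) had three arms, with up to four visits per child in each of two winters (Noonan et al., 2017). Its main question is whether the pre-post change differs between arms. The rank test found no such interaction, and it is natural to ask how much power the use of ranks might have cost.

Consider an idealized version with a continuous response and independent normal errors. Suppose that a fraction $\eta$ of the children have the same intercept, while the other intercepts are widely scattered. The test based on means is unaffected, because intercepts cancel in pre-post differences. On the pooled rank scale, however, a scattered child hardly moves. A child in the homogeneous subgroup moves only within a fraction $\eta$ of that scale.

The signal of the rank test is therefore multiplied by $\eta^2$ and its variance by $\eta^3$. The efficiency falls from $3/\pi$ to $(3/\pi)\eta$, while the rank intraclass correlation is $1-\eta^3$. We shall prove that no intercept distribution with the same rank correlation is worse.

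## 3 Model and Hypotheses

### 3.1 Statistical Model

Let there be $T$ arms with $n$ clusters each. Every cluster is observed $m$ times in each of two periods. With $T$ and $m$ fixed and $n\to\infty$, we consider the local alternatives

$$X_{jlkv}=n^{-1/2}\theta_{jl}+R_{jk}+\varepsilon_{jlkv},\tag{2}$$

where $j$ indexes arms, $l=1,2$ periods, $k$ clusters and $v$ visits. For a generic cluster, denote the intercept by $R$ and the errors by $\varepsilon_1,\dots,\varepsilon_{2m}$. Put $a_i=-1$ for a pre-intervention visit and $a_i=1$ for a post-intervention visit.

**Assumption 3.1.** The intercepts are i.i.d. with an arbitrary law $\mu$. The error vectors of the clusters are i.i.d. and independent of the intercepts. Every error has the same square-integrable density $h$, with distribution function $H$, mean zero and variance $\sigma^2\in(0,\infty)$.

This assumption is in force throughout. We add one of the following two.

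**Assumption 3.2.** The errors within a cluster are independent.

**Assumption 3.3.** The errors within a cluster are jointly normal with correlations $r_{ii'}\ge0$, the contrast $\sum a_i\varepsilon_i$ is nondegenerate, and

$$\omega(s):=\sum_{i,i'}a_ia_{i'}\mathbf 1\{r_{ii'}>s\}\ge0\qquad\text{for }0<s<1.$$

For independent errors, $\omega=2m$. If the errors contain an independent random effect for each period, $\omega$ takes the values $2m^2$ and $2m$. The condition on $\omega$ also holds whenever the correlation is a nonincreasing function of the time lag. To see this, call two visits linked if their correlation exceeds $s$. Suppose that $p$ pre-intervention and $p'$ post-intervention visits have a link to the other period. Each of these two sets is fully linked within itself, so $\omega(s)\ge p^2+p'^2-2pp'\ge0$.

Let $F$ and $f$ be the distribution function and density of $R+\varepsilon_1$, and define

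$$I=\int f^2,\qquad W=E\operatorname{Var}\{F(R+\varepsilon_1)\mid R\},\qquad \rho_S=1-12W\in[0,1).$$

Since $\operatorname{Var}F(R+\varepsilon_1)=1/12$, the number $\rho_S$ is the Spearman correlation of two observations with the same intercept and independent errors. Under Assumption 3.2 it is the rank intraclass correlation of Tu et al. (2023). When $\operatorname{Var}R<\infty$, we also use $\rho=\operatorname{Var}R/(\operatorname{Var}R+\sigma^2)$.

### 3.2 Hypotheses and Tests

Let $\widehat F_{jl}$ be the normalized empirical distribution function of cell $(j,l)$, and let $\widehat G$ be the average of the $2T$ such functions. The relative effect $p_{jl}$ is estimated by $\widehat p_{jl}=\int\widehat G\,d\widehat F_{jl}$.

The hypothesis of no time effect says that the differences $p_{j2}-p_{j1}$ average to zero. The hypothesis of no interaction, for $T\ge2$, says that they are equal. The ANOVA-type statistics of Harrar and Cui (2021) are the corresponding studentized quadratic forms in $\widehat p_{j2}-\widehat p_{j1}$.

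A *score function* is a function $\psi\in C^2[0,1]$ with $\psi'>0$. The test with score $\psi$ uses $\int\psi(\widehat G)\,d\widehat F_{jl}$ in place of $\widehat p_{jl}$, studentized by the sample variance of the cluster-level differences.

Our benchmark is the same test applied to the cell means. When the errors are independent, or contain a random effect for each period, the benchmark is asymptotically the $F$ test of the corresponding linear mixed effects model.

## 4 Asymptotic Theory

### 4.1 Pitman Efficiency

Define

$$I_\psi=\int\psi'(F)f^2,\qquad D_\psi=\operatorname{Var}\Big\{\sum_ia_i\psi(F(R+\varepsilon_i))\Big\},\qquad D_0=\operatorname{Var}\Big(\sum_ia_i\varepsilon_i\Big).$$

The sum in $D_\psi$ has conditional mean zero given $R$, so $D_\psi$ is also the expected conditional variance. It is positive under Assumption 3.2.

Under Assumption 3.3, let $z$ have a bounded continuous derivative. Stein's identity gives $\operatorname{Cov}\{\sum a_iz(\varepsilon_i),\sum a_i\varepsilon_i\}=D_0Ez'(\varepsilon_1)$. By the Cauchy–Schwarz inequality,

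$$\operatorname{Var}\Big\{\sum_ia_iz(\varepsilon_i)\Big\}\ge D_0\{Ez'(\varepsilon_1)\}^2.\tag{3}$$

Thus $D_\psi>0$ in this case too. The following formula is of the classical type cited in Section 1.

**Theorem 4.1.** *Under Assumption 3.2 or 3.3, the tests of time and of interaction with score $\psi$ have Pitman efficiency $e_\psi=I_\psi^2D_0/D_\psi$ relative to the tests based on means.*

*Proof.* By Lemma 8.1 in the Appendix, $\sqrt n$ times the pre-post difference in arm $j$ equals

$$I_\psi(\theta_{j2}-\theta_{j1})+\frac1{m\sqrt n}\sum_{k=1}^n\xi_{jk}+o_P(1),$$

where the $\xi_{jk}$ are i.i.d. copies of $\sum a_i\psi(F(R+\varepsilon_i))$. The differences of means have the same form, with slope 1 and $\xi=\sum a_i\varepsilon_i$. In both cases the $T$ differences are asymptotically independent and normal with a common variance.

The rank-based variance estimators, including that of Harrar and Cui, are built from averages of bounded continuous functions of the values $\widehat F_{jl}(X)$. Replacing these values by $F(R+\varepsilon)$ changes them by $o_P(1)$ uniformly, so the estimators remain consistent under (2). Both tests therefore have noncentral $\chi^2$ limits with the same degrees of freedom, and the ratio of the noncentralities is $e_\psi$. ∎

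We omit the subscript for $\psi(u)=u$, which gives the tests of Harrar and Cui. For independent errors,

$$e=\sigma^2I^2/W.\tag{4}$$

The next lemma makes the example of Section 2 precise. It is proved in Section 8.2.

**Lemma 4.1.** *Suppose Assumption 3.2 or 3.3 holds. Fix $\rho_S\in[0,1)$ and a score function $\psi$. Put $\eta=(1-\rho_S)^{1/3}$ and $z=\psi(\eta H)$. There are intercept laws with bounded support and rank correlation exactly $\rho_S$ along which*

$$e_\psi\longrightarrow\eta\,\frac{D_0\{Ez'(\varepsilon_1)\}^2}{\operatorname{Var}\{\sum a_iz(\varepsilon_i)\}}.\tag{5}$$

*For $\psi(u)=u$, the limit is $\eta$ times the efficiency in the model with $R=0$.*

### 4.2 Normal Errors

Suppose Assumption 3.3 holds, and rescale so that $\sigma=1$. Then $D_0=\int_0^1\omega$. For $0\le s\le1$ put

$$\kappa(x)=\exp(-x^2/4),\qquad K_s(x,y)=\exp\Big(-\frac{x^2+y^2-sxy}{4-s^2}\Big),\qquad q(s)=\frac1{2\pi\sqrt{4-s^2}}.$$

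Here $q(s)K_s$ is the centered bivariate normal density with variances 2 and covariance $s$, and $\int_0^1q=1/12$. For a finite measure $\mu$, define

$$\nu(\mu)=\iint\kappa(u-u')\,d\mu^2,\qquad M_s(\mu)=\iiint K_s(u-u',u-u'')\,d\mu^3.$$

Since $f=\mu*\phi$, where $\phi$ is the standard normal density, we have $I=\nu/(2\sqrt\pi)$.

Let $Z,Z'$ be independent standard normal variables, independent of the errors. Then

$$E\,\Phi(x+\varepsilon_i)\Phi(y+\varepsilon_{i'})=P(Z-\varepsilon_i\le x,\ Z'-\varepsilon_{i'}\le y).$$

The derivative of a bivariate normal distribution function with respect to its covariance is its density (Plackett, 1954). Hence

$$\operatorname{Cov}\{\Phi(x+\varepsilon_i),\Phi(y+\varepsilon_{i'})\}=\int_0^{r_{ii'}}q(s)K_s(x,y)\,ds.$$

Substituting $F(x)=\int\Phi(x-u')\,d\mu(u')$ gives

$$W=\int_0^1q(s)M_s\,ds,\qquad D=\int_0^1\omega(s)q(s)M_s\,ds.\tag{6}$$

Let $\overline M$ be the average of $M_s$ with weights proportional to $\omega(s)q(s)$. Theorem 4.1 now reads

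$$e=e_0\,\frac{\nu^2}{\overline M},\qquad e_0=\frac{\int_0^1\omega(s)\,ds}{\int_0^1\omega(s)(1-s^2/4)^{-1/2}\,ds}.\tag{7}$$

The constant $e_0$ is the efficiency when $R=0$. It lies in $[\sqrt3/2,1]$ and equals $3/\pi$ for independent errors. It remains to compare the cubic form $M_s$ with the quadratic form $\nu$.

**Lemma 4.2.** *For every finite nonnegative measure $\mu$ and every $s\in[0,1]$, we have $M_s(\mu)\le\nu(\mu)^{3/2}$.*

*Proof.* The identity $2xy=x^2+y^2-(x-y)^2$ gives

$$K_s(x,y)=\{\kappa(x)\kappa(y)\}^{2/(2+s)}\,\kappa(x-y)^{2s/(4-s^2)}.\tag{8}$$

Let $t=2s/(2+s)\in[0,2/3]$. The first exponent in (8) equals $1-t/2$, and the second is at least $t/2$. As $\kappa\le1$, the arithmetic–geometric mean inequality yields

$$K_s(x,y)\le(1-t)\,\kappa(x)\kappa(y)+t\,\{\kappa(x)\kappa(y)\kappa(x-y)\}^{1/2}.\tag{9}$$

We show that each of the two kernels on the right has triple integral at most $\nu^{3/2}$. Put $k=\kappa*\mu$, so that $\int k\,d\mu=\nu$. For every $u$,

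$$k(u)=2\sqrt\pi\int\phi(x-u)(\mu*\phi)(x)\,dx\le2\sqrt\pi\,\|\phi\|_2\|\mu*\phi\|_2=\nu^{1/2}.$$

The first kernel therefore has integral $\int k^2\,d\mu\le\nu^{3/2}$.

For the second kernel we use the argument of Loomis and Whitney (1949); see also Finner (1992). Applying the Cauchy–Schwarz inequality first in $u''$ and then in $(u,u')$ bounds its integral by

$$\iint\kappa(u-u')^{1/2}\{k(u)k(u')\}^{1/2}\,d\mu^2\le\nu^{1/2}\cdot\nu.\qquad∎$$

This gives the main result.

**Theorem 4.2.** *Under Assumption 3.3, for every $\rho_S\in[0,1)$,*

$$\inf e=e_0\,(1-\rho_S)^{1/3},$$

*where the infimum is over all intercept laws with rank correlation $\rho_S$. For independent normal errors it equals $(3/\pi)(1-\rho_S)^{1/3}$.*

*Proof.* By Lemma 4.2 and (7), $e\ge e_0\nu^{1/2}$. By Lemma 4.2 and (6), $1-\rho_S=12W\le\nu^{3/2}$. These two inequalities give the lower bound, and Lemma 4.1 shows that it is approached. ∎

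Prescribing the ordinary correlation $\rho$ limits how widely the intercepts can be scattered, and this changes the exponent. Put $b=2\sqrt\pi c_0=(36\pi/125)^{1/2}$.

**Theorem 4.3.** *Under Assumption 3.3, let $e_*(\rho)$ be the infimum of $e$ over intercept laws with intraclass correlation $\rho$. Then $e_*(\rho)\ge e_0\sqrt b\,(1-\rho)^{1/4}$ for all $\rho\in[0,1)$, and*

$$\lim_{\rho\to1}\frac{e_*(\rho)}{(1-\rho)^{1/4}}=\frac{16}{\sqrt{27}}\,e_0\sqrt b.$$

*For independent normal errors the limit is $2.867\ldots$.*

*Proof.* Inequality (1) gives $\nu\ge b(1-\rho)^{1/2}$, and the first claim follows from $e\ge e_0\nu^{1/2}$. The limit is proved in Section 8.3. ∎

A shape restriction on the intercepts prevents the efficiency from tending to zero.

**Theorem 4.4.** *Under Assumption 3.3, the infimum of $e$ over all log-concave intercept laws is $3/4$.*

*Proof.* Let $\varepsilon,\varepsilon'$ be standard normal with correlation $s$. Then

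$$q(s)M_s=E\,f(R+\varepsilon)f(R+\varepsilon')\le\int f^3,$$

so (6) gives $e\ge I^2/\int f^3$. The density $f$ is log-concave, and hence $g=f\circ F^{-1}$ is concave on $(0,1)$. Favard's (1933) inequality states that $\int_0^1g^2\le\frac43(\int_0^1g)^2$ for nonnegative concave $g$. Since $\int g=I$ and $\int g^2=\int f^3$, we obtain $e\ge3/4$.

For sharpness, let $R$ be exponential with mean $L\to\infty$. Then $I\le1/(2L)$, and $L\,E\{f(R+\varepsilon_1)\mid R=Lx\}\to\exp(-x)$ for $x>0$. Applying (3) conditionally on $R$, and then Fatou's lemma, gives $\liminf L^2D/D_0\ge1/3$. Thus $\limsup e\le3/4$. ∎

### 4.3 Arbitrary Errors

The exponents $1/3$ and $1/4$ do not depend on normality.

**Theorem 4.5.** *Under Assumption 3.2, for every $\rho_S\in[0,1)$,*

$$\frac{6^{1/3}}5(1-\rho_S)^{1/3}\le\inf e\le\frac{108}{125}(1-\rho_S)^{1/3},$$

*where the infimum is over all error and intercept laws with rank correlation $\rho_S$. If $\operatorname{Var}R<\infty$, then also $e\ge2^{3/4}c_0(1-\rho)^{1/4}>0.45(1-\rho)^{1/4}$.*

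*Proof.* The upper bound is Lemma 4.1 with parabolic errors. For the lower bounds we prove

$$W\le2^{-3/4}c_0^{-1/2}(\sigma I)^{3/2}.\tag{10}$$

We begin with the variance inequality of Cacoullos and Papathanasiou (1985). Put $A(y)=E(\varepsilon_1\mathbf 1\{\varepsilon_1>y\})$. As the errors are centered and independent, $A(y)=E\{(\varepsilon_1-\varepsilon_2)\mathbf 1\{\varepsilon_2\le y<\varepsilon_1\}\}$. The Cauchy–Schwarz inequality then gives

$$\operatorname{Var}F(u+\varepsilon_1)=E\Big[\mathbf 1\{\varepsilon_2<\varepsilon_1\}\Big(\int_{\varepsilon_2}^{\varepsilon_1}f(u+y)\,dy\Big)^2\Big]\le\int f(u+y)^2A(y)\,dy.$$

Integrating over $u$, we obtain $W\le I\sup_x(\mu*A)(x)$.

Next let $B$ be an interval of length $L$ with $\mu(B)>0$. The density $f$ is at least $\mu(B)$ times the conditional density of $R+\varepsilon_1$ given $R\in B$. That conditional density has variance at most $\sigma^2+L^2/4$. Hence (1) implies

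$$\mu(B)\le(I/c_0)^{1/2}(\sigma^2+L^2/4)^{1/4}.\tag{11}$$

The error law is a mixture of centered two-point laws on $\{-\alpha,\beta\}$, with mixing density proportional to $(\alpha+\beta)h(-\alpha)h(\beta)$ on $(0,\infty)^2$. In this mixture $E(\alpha\beta)=\sigma^2$, and

$$A(y)=E\Big[\frac{\alpha\beta}{\alpha+\beta}\mathbf 1\{-\alpha\le y<\beta\}\Big].$$

The function $L^{-1}(\sigma^2+L^2/4)^{1/4}$ is decreasing, and $\alpha+\beta\ge2\sqrt{\alpha\beta}$. Therefore (11) gives

$$(\mu*A)(x)\le\tfrac12(I/c_0)^{1/2}E\big\{(\alpha\beta)^{1/2}(\sigma^2+\alpha\beta)^{1/4}\big\}\le2^{-3/4}\sigma^{3/2}(I/c_0)^{1/2}.$$

The last step is Jensen's inequality for the concave function $x^{1/2}(\sigma^2+x)^{1/4}$. This proves (10).

By (4) and (10), $e\ge2c_0^{2/3}W^{1/3}$, which is the first lower bound. They also give $e\ge2^{3/4}(c_0\sigma I)^{1/2}$, and $\sigma I\ge c_0(1-\rho)^{1/2}$ by (1). ∎

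## 5 Modified Test Statistics

### 5.1 Other Scores

**Theorem 5.1.** *Under Assumption 3.3, let $e_\psi^*(\rho_S)$ be the infimum of $e_\psi$ over intercept laws with rank correlation $\rho_S$. For every score function $\psi$,*

$$e_\psi^*(\rho_S)\le(1-\rho_S)^{1/3}\quad\text{for all }\rho_S,\qquad\limsup_{\rho_S\to1}\frac{e_\psi^*(\rho_S)}{(1-\rho_S)^{1/3}}\le e_0.$$

*Proof.* By (3), the fraction in (5) is at most 1. As $\eta\to0$, the function $\{z-\psi(0)\}/\{\eta\psi'(0)\}$ tends uniformly to $H$, and its derivative tends uniformly to $h$. The fraction therefore tends to $e_0$. ∎

Thus, with independent normal errors, no score function improves the guarantee by a factor larger than $\pi/3=1.047\ldots$, even if it is chosen with knowledge of $\rho_S$. As $\rho_S\to1$, no fixed score function improves the leading constant.

### 5.2 Other Weights and Incomplete Clusters

In this subsection the errors are independent, and there are $O(n)$ clusters of bounded size, possibly incomplete. Index all observations by $i$. Consider $\sum\gamma_i\widehat G(X_i)$ with deterministic weights satisfying $\max|\gamma_i|=O(1/n)$ and $\sum\gamma_i=0$. The weights defining $\widehat G$ may be any weights allowed in Lemma 8.1.

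By that lemma, the asymptotic mean depends only on the cell totals of the $\gamma_i$, and the asymptotic variance is

$$W\sum_i\gamma_i^2+\Big(\frac1{12}-W\Big)\sum_k\Big(\sum_{i\in\text{cluster }k}\gamma_i\Big)^2.\tag{12}$$

Take a time or interaction contrast in the complete balanced design. Among weights with the required cell totals, equal weights within cells minimize the first sum and make the second vanish. Reweighting therefore cannot improve the efficiencies of Section 4.

With incomplete clusters the second sum need not vanish. Suppose that $n\sum\gamma_i^2$ has a positive limit, and that the ratio of the second sum in (12) to the first tends to $\lambda$.

**Theorem 5.2.** *Suppose that the errors are independent, $\operatorname{Var}R<\infty$ and $0\le\lambda\le1$. The Pitman efficiency of $\sum\gamma_i\widehat G(X_i)$ relative to $\sum\gamma_iX_i$ is at least*

$$c\,\{1-(1-\lambda)\rho_S\}^{1/3},$$

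*where $c=108/125$ for normal errors and $c=6^{1/3}/5$ in general.*

*Proof.* Put $y=1-\rho_S$. By (12) and the central limit theorem, the efficiency is

$$\frac{12I^2(\sigma^2+\lambda\operatorname{Var}R)}{\lambda+(1-\lambda)y}.$$

Inequality (1) gives $12I^2(\sigma^2+\operatorname{Var}R)\ge c$. Formula (4) with Theorem 4.2 or 4.5 gives $12I^2\sigma^2\ge cy^{4/3}$. The numerator is thus at least $c\{\lambda+(1-\lambda)y^{4/3}\}$, which by convexity is at least $c\{\lambda+(1-\lambda)y\}^{4/3}$. ∎

For example, let each arm have $n_c$ complete clusters, $n_1$ pre-only clusters and $n_1$ post-only clusters, with $m$ visits per observed period. The time and interaction contrasts of Harrar and Cui then have $\lambda=mn_1/(n_c+n_1)$.

### 5.3 Ranking Within Clusters

Return to the complete design with independent normal errors. The Mann–Whitney statistic computed inside one cluster does not depend on its intercept. It has slope $\int h^2$ and null variance $(2m+1)/(12m^2)$. Tests based on its averages therefore have the familiar efficiency $(3/\pi)\,2m/(2m+1)$. Theorem 4.2 gives the exact range in which pooled ranks are a safe replacement.

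**Corollary 5.1.** *In the complete balanced design with independent normal errors, pooled ranks are at least as efficient as within-cluster ranks for every intercept law with rank correlation $\rho_S$ if and only if*

$$\rho_S\le1-\Big(\frac{2m}{2m+1}\Big)^3.$$

The threshold is $19/27\approx0.70$ for one visit per period and $217/729\approx0.30$ for four.

## 6 Numerical Illustration

Table 1 evaluates the formulas for independent errors. Its first row uses $e=(3/\pi)(1-\rho)/(1-\rho_S)$ with $\rho=2\sin(\pi\rho_S/6)$, which holds when intercepts and errors are both normal. Comparison with the second row shows that calculations under joint normality reveal little of the possible loss.

**Table 1.** Pitman efficiency of the time and interaction tests relative to the mixed model test.

| $\rho_S$ | 0 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| Normal errors, normal intercepts | 0.955 | 0.937 | 0.921 | 0.902 | 0.879 | 0.867 |
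| Normal errors, exact worst case | 0.955 | 0.848 | 0.758 | 0.639 | 0.443 | 0.206 |
| Normal errors, ceiling on the worst case for any score | 1.000 | 0.888 | 0.794 | 0.669 | 0.464 | 0.215 |
| Arbitrary errors, lower bound | 0.363 | 0.323 | 0.288 | 0.243 | 0.169 | 0.078 |

## 7 Discussion and Conclusion

With complete data, the tests of time and interaction based on relative effects have no positive efficiency bound that is uniform in the intraclass correlation. The correct substitute for the Hodges–Lehmann bound is a cube-root law in $1-\rho_S$. For normal errors this law is exact at every correlation, and the tests of Harrar and Cui come close to the best guarantee available from any fixed smooth scores.

The analysis concerns continuous responses and alternatives close to identical cell distributions. It does not cover the main intervention effect, or fixed nonzero nuisance effects.

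For arbitrary errors we have determined the exponent but not the constant. We conjecture that the upper bound in Theorem 4.5 is the true value. This would extend the Hodges–Lehmann inequality, which is the case $\rho_S=0$, to every rank correlation.

## References

Brunner, E., F. Konietschke, M. Pauly, and M. L. Puri (2017). Rank-based procedures in factorial designs: Hypotheses about non-parametric treatment effects. *Journal of the Royal Statistical Society, Series B 79*, 1463–1485.

Cacoullos, T. and V. Papathanasiou (1985). On upper bounds for the variance of functions of random variables. *Statistics & Probability Letters 3*, 175–184.

Cui, Y., F. Konietschke, and S. W. Harrar (2020). The nonparametric Behrens–Fisher problem in partially complete clustered data. *Biometrical Journal 63*, 148–167.

Favard, J. (1933). Sur les valeurs moyennes. *Bulletin des Sciences Mathématiques 57*, 54–64.

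Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability 20*, 1893–1901.

Harrar, S. W. and Y. Cui (2021). Nonparametric method for clustered data in pre-post factorial design. arXiv:2104.04966.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics 27*, 324–335.

Hodges, J. L. and E. L. Lehmann (1962). Rank methods for combination of independent experiments in analysis of variance. *Annals of Mathematical Statistics 33*, 482–497.

Hora, S. C. and R. L. Iman (1988). Asymptotic relative efficiencies of the rank-transformation procedure in randomized complete block designs. *Journal of the American Statistical Association 83*, 462–470.

Kepner, J. L. and D. H. Robinson (1988). Nonparametric methods for detecting treatment effects in repeated-measures designs. *Journal of the American Statistical Association 83*, 456–461.

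Kepner, J. L. and D. D. Wackerly (1996). On rank transformation techniques for balanced incomplete repeated-measures designs. *Journal of the American Statistical Association 91*, 1619–1625.

Loomis, L. H. and H. Whitney (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society 55*, 961–962.

Nevalainen, J., D. Larocque, H. Oja, and I. Pörsti (2010). Nonparametric analysis of clustered multivariate data. *Journal of the American Statistical Association 105*, 864–872.

Noonan, C. W. et al. (2017). Randomized trial of interventions to improve childhood asthma in homes with wood-burning stoves. *Environmental Health Perspectives 125*, 097010.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika 41*, 351–360.

Rubarth, K., P. Sattler, H. G. Zimmermann, and F. Konietschke (2022). Estimation and testing of Wilcoxon–Mann–Whitney effects in factorial clustered data designs. *Symmetry 14*, 244.

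Sen, P. K. (1968). On a class of aligned rank order tests in two-way layouts. *Annals of Mathematical Statistics 39*, 1115–1124.

Tu, S., C. Li, D. Zeng, and B. E. Shepherd (2023). Rank intraclass correlation for clustered data. *Statistics in Medicine 42*, 4333–4348.

van Elteren, P. and G. E. Noether (1959). The asymptotic efficiency of the $\chi_r^2$-test for a balanced incomplete block design. *Biometrika 46*, 475–477.

## 8 Appendix

### 8.1 Linear Expansion

Let $c(x)=0,\frac12,1$ for $x<0$, $x=0$, $x>0$, respectively.

**Lemma 8.1.** *Let $X_i=X_i^0+\Delta_i$ be observations from $O(n)$ independent clusters of bounded size. Suppose that each $X_i^0$ has density $f\in L^2$ and distribution function $F$, and that the constants $\Delta_i$ satisfy $\max|\Delta_i|=O(n^{-1/2})$. Let $\widehat G(x)=\sum\beta_ic(x-X_i)$, where $\beta_i\ge0$ and $\sum\beta_i=1$. If $\max(\beta_i+|\gamma_i|)=O(1/n)$ and $\sum\gamma_i=0$, then for every score function $\psi$,*

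$$\sum_i\gamma_i\psi(\widehat G(X_i))=I_\psi\sum_i\gamma_i\Delta_i+\sum_i\gamma_i\psi(F(X_i^0))+o_P(n^{-1/2}).$$

*Proof.* Put $F_i=F(\cdot-\Delta_i)$ and $G_n=\sum\beta_iF_i$. In the difference $\widehat G(X_i)-G_n(X_i)$, the cluster containing $i$ contributes $O(1/n)$. Given $X_i$, the other clusters contribute independent centered terms. The second moment of the difference is therefore $O(1/n)$. By Taylor's formula, the left side of the claim equals

$$\sum_i\gamma_i\psi(G_n(X_i))+\sum{}'\gamma_i\beta_{i'}U_{ii'}+O_P(1/n),$$

where the prime restricts the sum to pairs from different clusters, and

$$U_{ii'}=\psi'(G_n(X_i))\{c(X_i-X_{i'})-F_{i'}(X_i)\}.$$

We have $E(U_{ii'}\mid X_i)=0$. Let $Q_{ii'}=E(U_{ii'}\mid X_{i'})$. The bounded variables $U_{ii'}-Q_{ii'}$ are uncorrelated for distinct unordered pairs of clusters. Their weighted sum has variance $O(n^{-2})$.

The laws $F_i$ tend to $F$ in total variation, uniformly in $i$. Hence $Q_{ii'}$ is uniformly within $o(1)$ of a bounded quantity that does not depend on $i$. Since $\sum\gamma_i=0$, the centered variables $\sum'_i\gamma_iQ_{ii'}$ are uniformly $o(1)$. Their sum with weights $\beta_{i'}$ has variance $o(1/n)$. The double sum is thus $o_P(n^{-1/2})$.

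By uniform continuity of $F$, the difference $\psi(G_n(X_i))-\psi(F(X_i^0))$ is uniformly $o(1)$. Its weighted sum therefore equals its expectation up to $o_P(n^{-1/2})$. As $\sum\gamma_i=0$, that expectation is

$$\sum_i\gamma_i\int_0^{\Delta_i}\int\psi'(G_n(x+t))\,G_n'(x+t)f(x)\,dx\,dt.$$

Translation is continuous in $L^2$, so the inner integral tends to $I_\psi$ uniformly over the relevant $t$. ∎

### 8.2 Proof of Lemma 4.1

For $p\in[0,1]$, let $\mu=p\delta_0+(1-p)\operatorname{Unif}[L,2L]$, and let $L\to\infty$. All limits below are uniform in $p$.

We have $f=ph+(1-p)f_L$, where $f_L$ is a density bounded by $1/L$, and $F\to pH$ pointwise. By dominated convergence,

$$I_\psi\to p^2\int\psi'(pH)h^2.$$

For $u\ge L$,

$$|F(u+\varepsilon_i)-F(u)|\le|\varepsilon_i|/L+1-H(L-|\varepsilon_i|),$$

and the right side tends to zero in mean square. The uniform component therefore contributes $o(1)$ to the conditional variances. It follows that

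$$W\to p^3/12,\qquad D_\psi\to p\operatorname{Var}\Big\{\sum_ia_i\psi(pH(\varepsilon_i))\Big\}.$$

For fixed $L$, the quantity $12W$ is continuous in $p$. It equals 1 at $p=1$ and is $o(1)$ at $p=0$. For large $L$ we can thus choose $p=p_L$ with $12W=1-\rho_S$, and then $p_L\to\eta$.

Since $z'=\eta\psi'(\eta H)h$, we obtain $I_\psi\to\eta Ez'(\varepsilon_1)$ and $D_\psi\to\eta\operatorname{Var}\{\sum a_iz(\varepsilon_i)\}$. This gives (5). For $\psi(u)=u$ we have $z=\eta H$, and the factor $\eta$ cancels from the fraction in (5). ∎

### 8.3 Proof of the Limit in Theorem 4.3

Take $\sigma=1$ and put $d=(1-\rho)^{1/2}$, so that $\operatorname{Var}R+1=d^{-2}$. We use the elementary identity

$$\min_{x>0}\frac{(x+b)^2}{x^{3/2}}=\frac{16}{\sqrt{27}}\sqrt b,\tag{13}$$

where the minimum is attained at $x=3b$.

*Upper bound.* Give $\mu$ an atom of mass $\eta=(3bd)^{1/2}$ at zero. Spread the remaining mass according to a centered parabolic density, scaled to give the prescribed $\operatorname{Var}R$. That density is $O(d)$, and its square has integral $c_0d\{1+o(1)\}$. Convolution with $\phi$ does not increase the $L^2$ norm, so

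$$\nu\le\eta^2+O(\eta d)+bd\{1+o(1)\}=4bd\{1+o(1)\}.$$

Also $\overline M\ge\eta^3$. By (7), the limit superior is at most the claimed constant.

*Lower bound.* It suffices to consider sequences with $d\to0$ and $e=O(\sqrt d)$. Since $e\ge e_0\nu^{1/2}$, such a sequence has $\nu=O(d)$. Put $m_i=\mu([i,i+1))$ for $i\in\mathbb Z$. As $\kappa>1/2$ on $[-1,1]$,

$$\sum_im_i^2\le2\nu=O(d).$$

Fix $t>0$, and call the interval $[i,i+1)$ heavy if $m_i>t\sqrt d$ and light otherwise. Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to the heavy and the light intervals. The mass of $\mu_1$ is at most $\sum m_i^2/(t\sqrt d)$, which tends to zero. The mass $p$ of $\mu_2$ therefore tends to 1.

The probability law $\mu_2/p$ has variance at most $\operatorname{Var}R/p$. Applying (1) to its convolution with $\phi$ gives $\nu(\mu_2)\ge bp^{5/2}d$. Writing $x=\nu(\mu_1)/d$ and using $\kappa\ge0$, we obtain

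$$\nu(\mu)\ge\nu(\mu_1)+\nu(\mu_2)\ge(x+bp^{5/2})\,d.\tag{14}$$

By (8), $K_s(x',y')\le\exp\{-(x'^2+y'^2)/6\}$ for all $s\in[0,1]$. Put $g_j=\exp\{-(|j|-1)_+^2/6\}$, a summable sequence on $\mathbb Z$. Then

$$M_s(\mu)-M_s(\mu_1)\le\sum_{j,j'}g_jg_{j'}\sum_i{}^{*}\,m_im_{i+j}m_{i+j'},$$

where the star requires at least one of the three intervals to be light. Bound a light factor by $t\sqrt d$ and apply the Cauchy–Schwarz inequality to the other two factors. The starred sum is then at most $3t\sqrt d\sum m_i^2$. Applying Lemma 4.2 to $\mu_1$ gives

$$\overline M\le(x^{3/2}+Ct)\,d^{3/2},\tag{15}$$

with $C$ independent of $t$ and $d$.

Combining (7), (14) and (15),

$$\frac{e_0\sqrt d}{e}\le\sup_{x\ge0}\frac{x^{3/2}}{(x+bp^{5/2})^2}+\frac{Ct}{b^2p^5}.$$

Let $d\to0$ and then $t\to0$. By (13), $\liminf e/\sqrt d\ge(16/\sqrt{27})\,e_0\sqrt b$. ∎
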